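\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\LRE}{\mathcal{L}_{\mathcal{RE}}^{(\alpha,\beta)}}
\newcommand{\M}{\mathcal{M}^{(\alpha,\beta)}}

\begin{document}
\title{\bf On a Short Proof of the Generalized Fisher-Darmois-Koopman-Pitman Theorem for the Logarithmic Norm Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample can be reduced to a few sufficient statistics only in special models, and which models these are depends on the likelihood in use. For the likelihood based on the logarithmic norm relative entropy (LNRE), a theorem of Singh, Ghosh and Hazra identifies them as the power-law $\M$-families. We prove this theorem in about a page, using linear algebra, first derivatives and one application of the Borsuk-Ulam theorem. The proof covers any number of parameters and any number of statistics smaller than the sample size. The statistic need only be continuous, and the density estimate in the likelihood may depend on the sample in any way. As in the original proof, the model is taken to be differentiable in the observation. We also assume that the support has finitely many connected components, and show by a counterexample that the original statement is false without this condition.
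\end{abstract}

\noindent\textbf{Keywords:} Borsuk-Ulam theorem, generalized sufficiency, logarithmic norm relative entropy, power-law family.

\section{Introduction}\label{S1}

A sufficient statistic compresses a sample of size $n$ into $t$ numbers without losing what the likelihood says about the parameter. By the Fisher-Darmois-Koopman-Pitman theorem (\cite{Darmois,Fisher,Koopman,Pitman}), a regular model that allows this with $t<n$ is an exponential family. Dynkin \cite{Dynkin} approached the result through the dimension of the linear space spanned by the log-likelihood ratios. Barndorff-Nielsen and Pedersen \cite{BP} proved a version in which the statistic is only continuous.

Robust estimation replaces the usual likelihood by one derived from a divergence. Gayen and Kumar \cite{GK} defined sufficiency for such likelihoods and obtained power-law analogues of the classical theorem. Singh, Ghosh and Hazra \cite[Theorem 4.1]{SGH} extended one of these analogues, \cite[Theorem 7]{GK}, to the logarithmic norm relative entropy (LNRE) of Ghosh and Basu \cite{GB}. Their theorem is the subject of this paper.

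The only earlier proof that we know is the one in \cite{SGH}, which follows \cite{GK}. It differentiates the likelihood in the parameter, rewrites the statistic in terms of auxiliary sums, and then analyses the mixed second derivatives of a factorization of the likelihood. It is written out for one parameter and one statistic, and sketched for one parameter and two statistics. It presupposes that the statistic can be recovered from the auxiliary sums. It also treats the density estimate in the likelihood as a fixed function, although a kernel estimate changes with every observation.

We instead regard the model as a curve in a Euclidean space, and use sufficiency only to produce linear relations among points of this curve. The values of the coefficients in these relations never matter, so the density estimate drops out. The contributions are the following.
\begin{itemize}
\item We give one short proof for all numbers of parameters and all $t<n$. It uses no factorization theorem, no second derivative, and no derivative in the parameter or of the statistic. No result of \cite{GK} or \cite{SGH} is assumed.
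\item We show that the support cannot be an arbitrary open set, as the statements in \cite{GK,SGH} allow.
\item We bound the number of terms in the power-law representation, which the statement in \cite{SGH} leaves unspecified.
\end{itemize}
Three ideas are borrowed. Bounding the dimension of a linear span follows Dynkin \cite{Dynkin}. Sending antipodal points to vectors with disjoint supports (Step I below) is the device behind the topological Radon theorem of Bajm\'oczy and B\'ar\'any \cite{BB}. Projecting from a maximal family of independent tangent lines (Step II) comes from the classical study of secant varieties of curves through Terracini's lemma (see \cite{Russo}).

Section \ref{S2} fixes the definitions. Section \ref{S3} contains the whole proof, followed by the converse. Section \ref{S4} gives the counterexample and a finer count of terms, and Section \ref{S5} concludes.

\section{Preliminaries}\label{S2}

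We follow the notation of \cite{SGH}. Let $\mathcal{P}=\{f_\lambda:\lambda\in\Lambda\subset\R^k\}$ be a family of probability densities with a common open support $S\subset\R$, on which they are positive. Fix $\alpha>0$ and $\beta\in\R$ with $\gamma:=\alpha-\beta\neq0$. The LNRE likelihood of a sample $y_1^n=(y_1,\dots,y_n)\in S^n$ is
\begin{equation}\label{E1}
\LRE(y_1^n;\lambda)=\frac1\gamma\log\left[\frac1n\sum_{j=1}^n\widehat g^{\,\beta-1}(y_j)f_\lambda^{\gamma}(y_j)\right]-\frac1\alpha\log\int f_\lambda^\alpha(y)\,dy,
\end{equation}
where $\widehat g$ is an estimate of the true density. The integral is understood to be finite, and the weights $\widehat g^{\,\beta-1}(y_j)$ to be positive and finite. Nothing else is required of $\widehat g$. In particular, it may be fixed or computed from $y_1^n$.

\begin{definition}[Generalized sufficient statistic, \cite{GK}]\label{D1}
We call $T:S^n\to\R^t$ sufficient for $\lambda$ with respect to $\LRE$ if $T(r_1^n)=T(s_1^n)$ implies that $\LRE(r_1^n;\lambda)-\LRE(s_1^n;\lambda)$ is constant in $\lambda$.
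\end{definition}

\begin{definition}[$\M$-family, \cite{SGH}]\label{D2}
We call $\mathcal P$ an $\M$-family if, for some finite $d$, there are functions $h:S\to\R$, $\phi:S\to\R^d$ and $w:\Lambda\to\R^d$ such that
\begin{equation}\label{E2}
f_\lambda(y)=N(\lambda)\left[h(y)+w(\lambda)^T\phi(y)\right]^{\frac1{\alpha-\beta}},\qquad y\in S,\ \lambda\in\Lambda,
\end{equation}
where $N(\lambda)$ is the normalizing constant. (For the smoothness of $w$, see Remark \ref{R1}$(c)$.)
\end{definition}

The one external result that we use is the following (\cite{Borsuk}; see also \cite[Theorem 2.1.1]{Matousek}). For $t=1$ it is a direct consequence of the intermediate value theorem.

\begin{proposition}[Borsuk-Ulam theorem]\label{BU}
If $F$ is a continuous map from the unit sphere of $\R^{t+1}$ to $\R^t$, then $F(z)=F(-z)$ for some $z$.
\end{proposition}

\section{Generalized Fisher-Darmois-Koopman-Pitman theorem}\label{S3}

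The representation \eqref{E2} says that the functions $f_\lambda^\gamma$ span a space of finite dimension. We prove the theorem by bounding this dimension directly.

\begin{theorem}\label{T1}
Suppose that $S$ has $\ell<\infty$ connected components and that the ratios $f_\lambda/f_{\lambda'}$ are differentiable on $S$. Let $1\le t<n$, and let $T:S^n\to\R^t$ be continuous. If $T$ is sufficient for $\lambda$ with respect to $\LRE$, then $\mathcal P$ has the form \eqref{E2}, with $h>0$ and $d\le 3t+\ell-2$.
\end{theorem}

\noindent\textbf{Proof:} Let $f_{\lambda_1}^\gamma,\dots,f_{\lambda_m}^\gamma$ be linearly independent. We show that $m\le 3t+\ell-1$. The curve
\[
v(y)=f_{\lambda_1}^{-\gamma}(y)\left[f_{\lambda_1}^\gamma(y),\dots,f_{\lambda_m}^\gamma(y)\right]^T,\qquad y\in S,
\]
is differentiable, and its values span $\R^m$. If $T(r_1^n)=T(s_1^n)$, then, by Definition \ref{D1}, the weighted sums in \eqref{E1} for the two samples have a ratio that is constant in $\lambda$. Taking $\lambda=\lambda_1,\dots,\lambda_m$ and absorbing all scalar factors into the coefficients, we get
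\begin{equation}\label{E3}
T(r_1^n)=T(s_1^n)\quad\Longrightarrow\quad\sum_{j=1}^n a_jv(r_j)=\sum_{j=1}^n b_jv(s_j)\ \text{ for some } a_j,b_j>0.
\end{equation}

\noindent\textbf{Step I (a linear relation).} Take any $x_1,\dots,x_{t+1}\in S$, and any $\delta_j\neq0$ such that the segment from $x_j$ to $x_j+\delta_j$ lies in $S$. We claim that there are points $y_j\ne x_j$ on these segments and numbers $c_j$, not all zero, such that
\begin{equation}\label{E4}
\sum_{j=1}^{t+1}c_jv(y_j)\in\operatorname{span}\{v(x_1),\dots,v(x_{t+1})\}.
\end{equation}
To each unit vector $z\in\R^{t+1}$ attach the sample
\[
r(z)=\big(x_1+\delta_1z_1^+,\ \dots,\ x_{t+1}+\delta_{t+1}z_{t+1}^+,\ \underbrace{x_1,\dots,x_1}_{n-t-1}\big),\qquad z_j^+=\max\{z_j,0\}.
\]
Proposition \ref{BU} gives a $z$ with $T(r(z))=T(r(-z))$. If $z_j\neq0$, then the $j$th entry is $y_j:=x_j+\delta_j|z_j|$ in one of these two samples and $x_j$ in the other. All remaining entries are among the $x_i$. Hence \eqref{E3} gives \eqref{E4}, with $c_j=a_j$ if $z_j>0$ and $c_j=-b_j$ if $z_j<0$. If $z_j=0$, we put $c_j=0$ and $y_j=x_j+\delta_j$. Since $z\neq0$, some $c_j$ is nonzero.

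\medskip
\noindent\textbf{Step II (a subspace $W$ with $\dim W\le2t$).} By \eqref{E4}, the $2t+2$ vectors $v(x_j)$ and $[v(y_j)-v(x_j)]/(y_j-x_j)$ are linearly dependent. Let all $\delta_j\to0$. Linear dependence is preserved under limits, so
\[
v(x_1),v'(x_1),\dots,v(x_{t+1}),v'(x_{t+1})
\]
are linearly dependent for all $x_1,\dots,x_{t+1}\in S$. Thus a longest linearly independent list of the form $v(x_1),v'(x_1),\dots,v(x_p),v'(x_p)$ has $0\le p\le t$. Let $W$ be the span of such a list, and let $u(y)$ be the orthogonal projection of $v(y)$ onto $W^\perp$. Since the list cannot be extended, $u(y)$ and $u'(y)$ are linearly dependent for every $y\in S$.

\medskip
\noindent\textbf{Step III ($\dim W^\perp\le t+\ell-1$).} Let $J$ be a component interval of the open set $\{y\in S:u(y)\ne0\}$. On $J$ the vector $u'$ is a multiple of $u$, so $u/\|u\|$ has derivative zero and equals a constant vector $e_J$. The values of $u$ span $W^\perp$, and hence so do the vectors $e_J$.

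Call $J$ \emph{inner} if it has an endpoint in $S$. The function $u$ vanishes at such an endpoint. Given inner intervals $J_1,\dots,J_{t+1}$, apply Step I with $x_j\in S$ an endpoint of $J_j$ and with $x_j+\delta_j\in J_j$. Then $y_j\in J_j$, and projecting \eqref{E4} onto $W^\perp$ gives the nontrivial relation
\[
\sum_{j=1}^{t+1}c_j\,\|u(y_j)\|\,e_{J_j}=0 .
\]
So the vectors $e_J$ of the inner intervals span at most $t$ dimensions. Every other $J$ is a whole component of $S$. There are at most $\ell$ of these, and at most $\ell-1$ if an inner interval exists. In either case $\dim W^\perp\le t+\ell-1$, and therefore $m\le3t+\ell-1$.

\medskip
Thus $V=\operatorname{span}\{f_\lambda^\gamma:\lambda\in\Lambda\}$ has dimension at most $3t+\ell-1$. Fix $y_0\in S$, and put $N(\lambda)=f_\lambda(y_0)$ and $h=[f_{\lambda_1}/N(\lambda_1)]^\gamma$. Each function $[f_\lambda/N(\lambda)]^\gamma-h$ lies in the hyperplane $\{\psi\in V:\psi(y_0)=0\}$. Expanding it in a basis $\phi_1,\dots,\phi_d$ of this hyperplane gives \eqref{E2}. $\hfill\Box$

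\begin{remark}\label{R1}
Theorem \ref{T1} compares with \cite[Theorem 4.1]{SGH} as follows.
\begin{enumerate}
\item[$(a)$] The statement in \cite{SGH} lists no smoothness condition on the densities. Its proof, however, differentiates $\widehat g^{\,\beta-1}f_\lambda^{\gamma}$ in the observation for every $\lambda$ (equation (31) there), and this implies our condition on the ratios. Our proof in fact works for continuous ratios that have a right derivative everywhere: take $\delta_j>0$ in Step II, and recall in Step III that a continuous function with zero right derivative on an interval is constant. We make no claim for rougher densities.
\item[$(b)$] The condition $\ell<\infty$ cannot be dropped (Example \ref{Ex1}). For an arbitrary open $S$, the same proof gives the representation \eqref{E2} on each finite union of components.
\item[$(c)$] The definition of the $\M$-family in \cite{SGH} asks for differentiable $w_i$. This holds whenever $f_\lambda(y)$ is differentiable in $\lambda$, as the proof there assumes. Indeed, choose points $\eta_1,\dots,\eta_d$ for which the matrix $[\phi_i(\eta_j)]$ is invertible. Then $w(\lambda)$ is a fixed linear function of the numbers $[f_\lambda(\eta_j)/f_\lambda(y_0)]^\gamma-h(\eta_j)$.
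\item[$(d)$] The inequality $k\le t$, the differentiability of $T$ and the smoothness of $\widehat g$ are not needed.
\end{enumerate}
\end{remark}

For completeness we include the converse, \cite[Theorem 4.2]{SGH}, with the computation given there. For a function $\psi$ on $S$, write $\overline\psi(y_1^n)=\frac1n\sum_{j=1}^n\widehat g^{\,\beta-1}(y_j)\psi(y_j)$.

\begin{theorem}\label{T2}
Let $\mathcal P$ have the form \eqref{E2}, and suppose that $\overline h$ does not vanish. If $\overline\phi/\overline h$ is a function of $T$, then $T$ is sufficient for $\lambda$ with respect to $\LRE$.
\end{theorem}

\noindent\textbf{Proof:} The bracket in \eqref{E1} equals $N(\lambda)^\gamma\,\overline h\,[1+w(\lambda)^T\overline\phi/\overline h]$. If $T(r_1^n)=T(s_1^n)$, the two likelihoods therefore differ by $\gamma^{-1}\log[\overline h(r_1^n)/\overline h(s_1^n)]$, which is constant in $\lambda$. $\hfill\Box$

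\section{The support condition and the number of terms}\label{S4}

Nothing in this section is needed for Theorem \ref{T1}. We first show that \cite[Theorem 4.1]{SGH} and \cite[Theorem 7]{GK} fail for a general open support, even when the densities and the statistic are infinitely differentiable.

\begin{example}\label{Ex1}
Let $\alpha=2$, $\beta=1$, $k=t=1$ and $n=2$. On $S=\bigcup_{i\ge0}(2i,2i+1)$, consider the densities
\[
f_\lambda(2i+\xi)=2(1-\lambda)\lambda^i\xi,\qquad 0<\xi<1,\quad 0<\lambda<1 .
\]
For a sample $y_j=2i_j+\xi_j$, $j=1,2$, put $\rho=\xi_1/(\xi_1+\xi_2)$ and $T=2^{i_1}3^{i_2}+\rho$. The statistic $T$ is smooth on $S^2$. Its integer part determines $(i_1,i_2)$, and its fractional part is $\rho$. Since
\[
f_\lambda(y_1)+f_\lambda(y_2)=2(\xi_1+\xi_2)(1-\lambda)\left[\rho\lambda^{i_1}+(1-\rho)\lambda^{i_2}\right],
\]
$T$ is sufficient. However, the sequences $(\lambda^i)_{i\ge0}$, $0<\lambda<1$, are linearly independent by the Vandermonde determinant. So the functions $f_\lambda^\gamma=f_\lambda$ span a space of infinite dimension, and \eqref{E2} fails for every $d$. The example also meets the nonvanishing conditions used inside the proof in \cite{SGH}, since neither $\partial f_\lambda/\partial y$ nor $\partial^2f_\lambda/\partial\lambda\,\partial y$ has a zero in $S$ at $\lambda=1/3$.
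\end{example}

The calculations in \cite{SGH}, made for $t=1,2$ with $\widehat g$ treated as fixed, end with a sum of $2t+1$ terms. In that setting, our argument gives the same count for every $t$ when the support is an interval, and a better one when $n\ge t+2$.

\begin{proposition}\label{P1}
In Theorem \ref{T1}, suppose further that $S$ is an interval, that $\widehat g^{\,\beta-1}$ does not depend on the sample (for instance, $\beta=1$), and that the functions $\widehat g^{\,\beta-1}f_\lambda^\gamma$ are differentiable. Then one can take $d\le2t$. If $n\ge t+2$, one can take $d\le t$.
\end{proposition}

\noindent\textbf{Proof:} We bound $m$ as before, now with $v=\widehat g^{\,\beta-1}[f_{\lambda_1}^\gamma,\dots,f_{\lambda_m}^\gamma]^T$. Then \eqref{E3} holds with all $a_j=1$ and all $b_j$ equal to one number $b$. In Step I, fill the last $n-t-1$ places of $r(z)$ with arbitrary $x_{t+2},\dots,x_n\in S$. With $s_1^n=r(-z)$, the relation in \eqref{E3} becomes
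\[
\sum_{j=1}^{t+1}\operatorname{sgn}(z_j)\,[v(y_j)-v(x_j)]=(b-1)\sum_{j=1}^nv(s_j).
\]
Passing to the limit as in Step II, we find that
\begin{equation}\label{E5}
v'(x_1),\ \dots,\ v'(x_{t+1}),\ \sum_{j=1}^nv(x_j)\quad\text{are linearly dependent for all }x_1^n\in S^n .
\end{equation}
If the values of $v'$ span at most $t$ dimensions, then $v$ is constant modulo their span, and $m\le t+1$. Otherwise, fix $x_1,\dots,x_{t+1}$ such that $v'(x_1),\dots,v'(x_{t+1})$ are independent, and let $E$ be their span.

\noindent\textbf{Case I:} $n\ge t+2$. By \eqref{E5}, $\sum_{j=1}^nv(x_j)\in E$ for every choice of $x_n$, so $v$ is constant modulo $E$. The same relation shows that $n$ times this constant is zero. Hence $E=\R^m$ and $m=t+1$.

\noindent\textbf{Case II:} $n=t+1$. Let $W$ be the span of $v'(x_1),\dots,v'(x_t)$ and $\sum_{j=1}^tv(x_j)$. By \eqref{E5} with $y$ in place of $x_{t+1}$, the vectors $v(y)$ and $v'(y)$ are dependent modulo $W$ for every $y\in S$. Step III uses no other property of $W$, so $\dim W^\perp\le t$ and $m\le2t+1$.

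Since $d=\dim V-1$, both bounds follow. $\hfill\Box$

\begin{remark}
Case I is close to the classical theorem. If $\widehat g$ is fixed, then $T$ and $\overline{f_{\lambda_1}^\gamma}$ together determine all the averages $\overline{f_\lambda^\gamma}$. For $t+1<n$, this is the additive situation studied in \cite{BP,Dynkin}. That reduction is not available when $n=t+1$ or when $\widehat g$ depends on the sample, and Theorem \ref{T1} covers both cases.
\end{remark}

\section{Concluding remarks}\label{S5}

The generalized Fisher-Darmois-Koopman-Pitman theorem for the LNRE likelihood follows from the single linear relation \eqref{E4}. The relation is used twice: in the limit, to bound the number of independent tangent lines of the model curve, and at the zeros of the projected curve, to bound the dimension that remains. Because it is insensitive to the weights, the theorem holds for the kernel estimates with which minimum LNRE estimation is carried out in practice.

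We have not determined the smallest possible $d$ in general. In particular, for $\beta=1$ and an interval support, Proposition \ref{P1} gives the value $d=t$ stated in \cite[Theorem 7]{GK} when $n\ge t+2$, but only $d\le2t$ when $n=t+1$. It would also be of interest to know whether Theorem \ref{T1} holds for densities that are merely continuous.

\end{document}
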